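# THE TERM OF ORDER 1/N IN NON-GAUSSIAN LIMIT THEOREMS FOR U-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the statistic
$$T=N^{-1}\sum_{j<k}\phi(X_j,X_k)+N^{-1/2}\sum_j\phi_1(X_j)$$
of an i.i.d. sample of size $N$, with a fixed law, a fixed symmetric degenerate kernel $\phi$ and a fixed centered $\phi_1$. Bentkus and Götze approximated its distribution function $F$ by the limit $F_0$ and one Edgeworth correction $F_1$, with error $O(N^{-1})$, when $\phi$ has thirteen nonzero eigenvalues. Under their moment conditions, and with five nonzero eigenvalues, we prove that
$$\sup_x|F(x)-F_0(x)-F_1(x)-F_2(x)|=o(N^{-1})$$
if and only if the pair $(\phi,\phi_1)$ is not arithmetic, in a sense defined below. Here $F_2$ is an explicit second correction. In particular, the expansion holds whenever the double differences of $\phi$ are not concentrated on a lattice, without any smoothness condition. For integer-valued $\phi$ and $\phi_1=0$ we find the discontinuous term that must be added. With four eigenvalues, even the bound $O(N^{-1})$ can fail for a nonlattice kernel.

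*AMS subject classifications.* Primary 62E20; secondary 60F05, 11P21.

*Key words and phrases.* Degenerate U-statistics, Edgeworth expansions, nonlattice condition, singular series.

## 1. Introduction

Throughout, $X,\bar X,X_1,X_2,\dots$ are independent observations with law $\mu$ on a measurable space $\mathscr X$. Fix measurable real functions $\phi(x,y)=\phi(y,x)$ and $\phi_1(x)$ with $\mathbf E\phi_1(X)=0$ and $\mathbf E\phi(x,X)=0$ for all $x$. We study
$$T=\frac1N\sum_{1\le j<k\le N}\phi(X_j,X_k)+\frac1{\sqrt N}\sum_{1\le j\le N}\phi_1(X_j)\tag{1.1}$$
under the moment conditions of Bentkus and Götze (1999a), cited below as BG:
$$\mathbf E\phi_1^4(X)<\infty,\qquad \mathbf E|\phi(X,\bar X)|^3<\infty,\qquad \mathbf E\big(\mathbf E\{\phi^2(X,\bar X)\mid X\}\big)^2<\infty.\tag{1.2}$$

Let $q_1,q_2,\dots$ be the eigenvalues of the operator with kernel $\phi$ on $L^2(\mu)$, ordered so that $|q_1|\ge|q_2|\ge\cdots$, and put $\sigma^2=\sum q_j^2$. Let $e_j$ be orthonormal eigenfunctions for the nonzero $q_j$. Write $\phi_1=\sum_{j\ge0}a_je_j$, where $e_0$ is a unit vector in the null space, omitted if it is not needed. With independent standard normal $\eta_j$, the limit in law of $T$ is
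$$T_0=\tfrac12\phi_0+\sum_{j\ge0}a_j\eta_j,\qquad \phi_0=\sum_{j\ge1}q_j(\eta_j^2-1).$$
The distribution functions of $T$ and $T_0$ are $F$ and $F_0$.

To define the corrections, introduce the random function $\ell(x)=\phi_1(x)+\sum_{j\ge1}q_je_j(x)\eta_j$ and the random variables
$$L_k=\int\ell^k\,d\mu,\qquad D_r=\iint\phi(x,y)^r\big(\ell(x)\ell(y)\big)^{3-r}\mu(dx)\mu(dy).$$
With $\mathrm e\{x\}=\exp\{ix\}$ and $z=it$, put
$$\hat F_1(t)=\frac{z^3}{6\sqrt N}\,\mathbf E\,L_3\,\mathrm e\{tT_0\},$$
$$\hat F_2(t)=\frac1N\,\mathbf E\,\mathrm e\{tT_0\}\Big(\frac{z^2\sigma^2}4-\frac{z\phi_0}2+\frac{z^4(L_4-3L_2^2)}{24}+\frac{z^6D_0}{72}+\frac{z^5D_1}8+\frac{z^4D_2}4+\frac{z^3D_3}{12}\Big),\tag{1.3}$$
and let $F_j(x)=\frac i{2\pi}\int\mathrm e\{-tx\}\hat F_j(t)\,dt/t$ for $j=1,2$. These integrals converge absolutely if $q_5\ne0$; see Lemma 2.4. The function $F_1$ is the correction of BG, and $NF_2$ does not depend on $N$. Write
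$$\Delta_N(x)=F(x)-F_0(x)-F_1(x),\qquad\Delta_N=\sup_x|\Delta_N(x)|.$$

Theorem 1.1 of BG gives an explicit bound of order $N^{-1}$ for $\Delta_N$ if $q_{13}\neq0$, or if $q_9\ne0$ and certain third moments vanish. BG ask whether $q_5\ne0$ suffices. They also remark that a remainder $o(N^{-1})$ calls for either smoothness assumptions or a discontinuous correction. We determine exactly when the smooth correction $F_2$ is enough.

Call the pair $(\phi,\phi_1)$ *arithmetic* if there are $\theta\ne0$ and a measurable real function $f$ such that
$$\theta\phi(X,\bar X)\equiv f(X)+f(\bar X)\pmod{2\pi}\quad\text{a.s.}\tag{1.4}$$
and
$$\limsup_{N\to\infty}\big|\mathbf E\,\mathrm e\{(N-1)f(X)+\theta\sqrt N\phi_1(X)\}\big|^N>0.\tag{1.5}$$

**THEOREM 1.1.** *Assume (1.2) and $q_5\ne0$. Then $\Delta_N=O(N^{-1})$, and the following statements are equivalent:*

(a) $\sup_x|F(x)-F_0(x)-F_1(x)-F_2(x)|=o(N^{-1})$;

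(b) *$N\Delta_N(x)$ has a limit for almost every $x$;*

(c) *$\mathbf E\,\mathrm e\{\theta NT\}\to0$ for every $\theta\ne0$;*

(d) *the pair $(\phi,\phi_1)$ is not arithmetic.*

Introduce the double difference
$$\tilde\phi(x,x';y,y')=\phi(x,y)-\phi(x',y)-\phi(x,y')+\phi(x',y').$$
By (1.4), $\theta\tilde\phi\in2\pi\mathbb Z$ almost everywhere. This gives a sufficient condition on the kernel alone.

**COROLLARY 1.2.** *Assume (1.2) and $q_5\ne0$. If the law of $\tilde\phi(X_1,X_2;X_3,X_4)$ is not concentrated on $h\mathbb Z$ for any $h>0$, then* (a) *holds, and $N\Delta_N\to\sup_x|NF_2(x)|$.*

The law of $X$ may have finite support. For instance, the corollary applies to $X$ uniform on $\{-1,1\}^5$ and $\phi(x,y)=\sum q_jx_jy_j$, if all five weights are nonzero and two of them have irrational ratio.

Our second result treats the lattice statistics by which BG showed that the order $N^{-1}$ is optimal. For $M\in\mathbb N$, let $B_M$ be the $M$-periodic function with $B_M(u)=M/2-u$ for $0\le u<M$. A function on $\mathscr X^2$ is a *step kernel* if, for some finite measurable partition of $\mathscr X$, it is a.e. constant on each product of two cells.

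**THEOREM 1.3.** *Assume (1.2) and $q_5\neq0$. Let $\phi-c$ and $\phi_1-c_1$ be integer-valued for some constants $c,c_1$. If $\phi_1\ne0$, let $N$ run through the squares only. Then $NT\in b_N+\mathbb Z$ for some numbers $b_N$, and the following hold.*

(i) *We have*
$$\lim_{n\to\infty}\limsup_{N\to\infty}\sup_x\big|N\Delta_N(x)-NF_2(x)-F_0'(x)\,\mathbf EB_{n!}(Nx-NT)\big|=0.$$

(ii) *Suppose that for no prime $p$ is the reduction of $\phi-c$ modulo $p$ a step kernel. Then, uniformly in $x$,*
$$F(x)=F_0(x)+F_1(x)+F_2(x)+N^{-1}F_0'(x)B_1(Nx-b_N)+o(N^{-1}).$$
*Consequently $N\Delta_N\to\sup_x\big(|NF_2(x)|+\tfrac12F_0'(x)\big)$.*

The expectation in (i) involves only the law of $NT$ modulo $n!$. Each Fourier coefficient of this law either tends to zero or is the finite sum (6.3). This term plays the part of the singular series in the circle method.

Part (ii) applies, for example, to the number of close pairs in a uniform sample on $\mathbb R/\mathbb Z$. There $\phi(x,y)=\mathbf 1\{\operatorname{dist}(x,y)\le h\}-2h$ with $0<h<1/2$.

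Section 8 shows that (1.5) cannot be dropped from the criterion, and that $q_5\neq0$ cannot be replaced by $q_4\ne0$ in Corollary 1.2. Our results concern fixed $\mu,\phi,\phi_1$. Unlike BG, we do not make constants explicit, and we give no rate in $o(N^{-1})$. For arithmetic pairs outside Theorem 1.3, we prove the bound $O(N^{-1})$ and the failure of (a) and (b), but we do not identify the oscillating term.

The two theorems are analogues of Esseen's (1945) results for sums, where the smooth expansion has remainder $o(N^{-1/2})$ exactly in the nonlattice case and a sawtooth term appears otherwise. They also parallel the lattice point problem, which Yarnold (1972) connected with chi-square approximation. For irrational ellipsoids in $\mathbb R^d$, the lattice remainder is $o(r^{d-2})$ by Bentkus and Götze (1999b) for $d\ge9$ and by Götze (2004) for $d\ge5$. Indefinite forms were treated by Eskin, Margulis and Mozes (1998), Götze and Margulis (2010), and Buterus, Götze, Hille and Margulis (2022).

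For degenerate U-statistics, the remainders below $N^{-1}$ known to us require smoothness assumptions; see Götze (1979) and Götze and Zitikis (1995). Zubayraev (2011) improved the dependence of the BG bound on the eigenvalues. Liu, Liu, Shao, Shi and Xu (2026) found the sharp rate $N^{-\min\{r,3\}/6}$ for rank $r$ under a third moment alone.

The closest earlier result is that of Götze and Zaitsev (2014), who proved the bound $O(N^{-1})$ for quadratic forms of sums of random vectors in dimension $d\ge5$. Our bound $\Delta_N=O(N^{-1})$ carries their method over to kernels and is only an intermediate step. We use the following ideas from earlier work:

- discretization by random signs, and Bergström-type expansions, from BG;
- the reduction to theta series, from Götze and Zaitsev;
- the mean value inequality (9.1), and the splitting of an integral into a supremum times a lower moment, from Götze and Margulis.

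The main additions are a description of the frequencies at which the characteristic function of a general kernel can be large, and the second-order expansion under (1.2).

Section 2 states four lemmas, from which Sections 3 and 4 derive the theorems. The lemmas are proved in Sections 5–7. Section 8 contains the examples, and Section 9 proves an estimate for theta series used in Section 5.

## 2. Notation and auxiliary results

Constants implied by $\ll$ may depend on $\mu,\phi,\phi_1$, but not on $N,x,t,\theta,\delta,\varepsilon,A$ unless we say so. A hat denotes the Fourier–Stieltjes transform. Put
$$\psi_N(\theta)=\mathbf E\,\mathrm e\{\theta NT\}=\hat F(N\theta),\qquad U_n=\sum_{j<k\le n}\phi(X_j,X_k),$$
$$\kappa_n(\theta)=\sup_{g_1,\dots,g_n}\Big|\mathbf E\,\mathrm e\Big\{\theta U_n+\sum_{j\le n}g_j(X_j)\Big\}\Big|,$$
where the supremum is over measurable real functions. Clearly $|\psi_N|\le\kappa_N$, and $\kappa_n$ is even and Lipschitz continuous in $\theta$. Conditioning on $X_n$ shows that $\kappa_n\le\kappa_{n-1}$. We call $\theta$ *resonant* if $\lim_n\kappa_n(\theta)>0$.

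The first lemma needs only $\sigma<\infty$.

**LEMMA 2.1.** *If $q_d\ne0$, then*
$$\kappa_N(\theta)\ll_d(N|\theta|)^{-d/2}+|\theta|^{d/2}.\tag{2.1}$$
*If $q_5\ne0$, then for $0<\delta\le1\le A$ and Borel sets $E\subset[-A,A]$,*
$$\int_{N^{-7/12}\le\theta\le\delta}\kappa_N(\theta)\frac{d\theta}\theta\ll\frac{\delta^{1/2}}N+N^{-25/24},\tag{2.2}$$
$$\int_E\kappa_N(\theta)\,d\theta\ll\frac AN\,\sup_{\theta\in E}\kappa_{[N/2]}(\theta)^{1/10}.\tag{2.3}$$

In the rest of this section we assume (1.2) and $q_5\ne0$. By (2.1),
$$|\psi_N(\theta)|\ll(1+N|\theta|)^{-5/2}\qquad\text{for }|\theta|\le N^{-1/2}.\tag{2.4}$$

**LEMMA 2.2.** *Given $A\ge1$ and $\varepsilon>0$, there are a finite set $\mathscr E\subset[-A,A]$ of resonant points and $K>0$ with the following property. For all large $N$, the integral of $|\psi_N|$ over $\{|\theta|\le A:\operatorname{dist}(\theta,\mathscr E)\ge K/N\}$ is at most $\varepsilon/N$.*

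**LEMMA 2.3.** *Fix $K>0$.*

(i) *If $(\phi,\phi_1)$ is not arithmetic, then $\sup_{|t|\le K}|\psi_N(\theta_0+t/N)|\to0$ for every $\theta_0\ne0$.*

(ii) *Under the assumptions of Theorem 1.3, all resonant points lie in $2\pi\mathbb Q$. Under the additional assumption of its part* (ii), *they lie in $2\pi\mathbb Z$. For every $\theta_0\in2\pi\mathbb Q$,*
$$\sup_{|t|\le K}\big|\psi_N(\theta_0+t/N)-\psi_N(\theta_0)\hat F_0(t)\big|\to0.$$

**LEMMA 2.4.** *Write $\hat\Delta_N=\hat F-\hat F_0-\hat F_1$. For every fixed $t$,*
$$\hat\Delta_N(t)=\hat F_2(t)+o(N^{-1}).\tag{2.5}$$
*Moreover,*
$$|\hat\Delta_N(t)|\ll N^{-1}\min\{t^2,|t|^{-1/4}\}\quad\text{for }|t|\le N^{5/12},\tag{2.6}$$
$$|\hat F_1(t)|\ll N^{-1/2}\min\{|t|^3,|t|^{-3/2}\}\quad\text{for all }t.\tag{2.7}$$

Letting $N\to\infty$ in (2.6) gives $N|\hat F_2(t)|\ll\min\{t^2,|t|^{-1/4}\}$. Also
$$|\hat F_0(t)|\le\prod_j(1+t^2q_j^2)^{-1/4}\ll(1+|t|)^{-5/2}.$$
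Hence $F_0'$, $\sqrt NF_1'$ and $NF_2$ are bounded, uniformly continuous and independent of $N$.

The integrals of $|\hat F_0(t)/t|$ and $|\hat F_1(t)/t|$ over $|t|>N^{5/12}$ are $O(N^{-25/24})$. Thus dominated convergence yields, uniformly in $x$,
$$\frac12+\frac i{2\pi}\,\mathrm{V.P.}\!\int_{|\theta|\le N^{-7/12}}\mathrm e\{-\theta Nx\}\psi_N(\theta)\frac{d\theta}\theta=F_0(x)+F_1(x)+F_2(x)+o(N^{-1}).\tag{2.8}$$

## 3. Proof of Theorem 1.1

We use the approximate inversion formula [BG, (4.10)]. For any distribution function $F$ and any $B>0$,
$$F(x)=\frac12+\frac i{2\pi}\,\mathrm{V.P.}\!\int_{-B}^B\mathrm e\{-tx\}\hat F(t)\frac{dt}t+R,\qquad|R|\ll\frac1B\int_{-B}^B|\hat F(t)|\,dt.$$
Fix $0<\delta\le1\le A$, take $B=AN$, and substitute $t=N\theta$. By (2.4), the range $|\theta|\le N^{-7/12}$ contributes $O(1/(AN))$ to the bound for $R$. On the remaining range we use $1/A\le1/|\theta|$. Then (2.8) and (2.2) give
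$$\sup_x|\Delta_N(x)-F_2(x)|\ll\frac{\delta^{1/2}+A^{-1}}N+\frac1\delta\int_\delta^A|\psi_N(\theta)|\,d\theta+o(N^{-1}).\tag{3.1}$$
The choice $\delta=A=1$ proves $\Delta_N=O(N^{-1})$.

(d) ⇒ (a). Given $\varepsilon>0$, take $\mathscr E$ and $K$ from Lemma 2.2. By Lemma 2.3(i), each interval $|\theta-\theta_0|\le K/N$ with $\theta_0\in\mathscr E\setminus\{0\}$ contributes $o(N^{-1})$ to the integral in (3.1). The interval around $0$ misses $[\delta,A]$ for large $N$. The rest contributes at most $\varepsilon/N$. So the integral is $o(N^{-1})$, and it remains to let $\delta\to0$ and $A\to\infty$.

(a) ⇒ (b) is obvious.

(b) ⇒ (c). Let $\chi$ be smooth with compact support, $0\le\chi\le1$, and $\chi=1$ on $[-K,K]$. Since $\mathbf ET^2\ll1$, the number $\psi_N(\theta)$ differs by $O(K^{-2})$ from
$$\int\chi(x)\mathrm e\{\theta Nx\}\,dF(x)=\int\chi\,\mathrm e\{\theta Nx\}(F_0'+F_1')\,dx-\int(\chi'+i\theta N\chi)\,\mathrm e\{\theta Nx\}\Delta_N(x)\,dx.$$
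The functions $N\Delta_N(\cdot)$ are uniformly bounded, so by (b) they converge in $L^1$ on the support of $\chi$. For $\theta\ne0$, both integrals on the right therefore tend to zero by the Riemann–Lebesgue lemma. Let $K\to\infty$.

(c) ⇒ (d). If (1.4) holds, then
$$\psi_N(\theta)=\big(\mathbf E\,\mathrm e\{(N-1)f(X)+\theta\sqrt N\phi_1(X)\}\big)^N,$$
so (c) excludes (1.5). □

## 4. Proof of Theorem 1.3

First let $Nx\in b_N+\frac12+\mathbb Z$, and put
$$\Psi(\theta)=\frac{i\,\mathrm e\{-\theta Nx\}\psi_N(\theta)}{2\sin(\theta/2)}.$$
This function has period $2\pi$. For $k\in\frac12+\mathbb Z$ we have the identities
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin\theta k}{2\sin(\theta/2)}\,d\theta=\frac12\operatorname{sign}k,\qquad B_M(k)=\sum_{\theta\in\Theta_M}\frac{i\,\mathrm e\{-\theta k\}}{2\sin(\theta/2)},$$
where $\Theta_M=\{2\pi a/M:1\le a<M\}$. The first is Dirichlet's integral. In the second, both sides are $M$-periodic in $k$ with mean zero, and both increase by $M\mathbf 1\{M\mid k+\frac12\}-1$ when $k$ increases by one. Taking $k=Nx-NT$ and expectations, we get
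$$F(x)=\frac12+\frac1{2\pi}\,\mathrm{V.P.}\!\int_{-\pi}^\pi\Psi(\theta)\,d\theta,\qquad\mathbf EB_M(Nx-NT)=\sum_{\theta\in\Theta_M}\Psi(\theta).\tag{4.1}$$

Fix $0<\delta\le1$ and $\varepsilon>0$. Take $\mathscr E$ and $K$ from Lemma 2.2 with $A=\pi$; the number $K$ may be increased at will. Let $M$ be any integer with $\mathscr E\subset(2\pi/M)\mathbb Z$. By Lemma 2.3(ii), $M=n!$ qualifies for all large $n$. Under the assumption of part (ii), $M=1$ qualifies.

We split the integral in (4.1) into three parts.

*The range $|\theta|\le N^{-7/12}$.* Replacing $2\sin(\theta/2)$ by $\theta$ costs $O(N^{-2})$ by (2.4). Then (2.8) applies.

*The arcs $|\theta-\theta_0|\le K/N$ modulo $2\pi$, with $\theta_0\in\Theta_M$.* By Lemma 2.3(ii), such an arc contributes
$$N^{-1}\Psi(\theta_0)p_K(x)+o(N^{-1}),\qquad p_K(x)=\frac1{2\pi}\int_{-K}^K\mathrm e\{-tx\}\hat F_0(t)\,dt,$$
uniformly in $x$. The sum over $\theta_0$ is evaluated by the second formula in (4.1).

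*The remaining set.* By (2.2) and Lemma 2.2, it contributes $O((\delta^{1/2}+\varepsilon/\delta)/N)+o(N^{-1})$.

For fixed $M$ we have $|B_M|\le M/2$, and $p_K\to F_0'$ uniformly as $K\to\infty$. Hence
$$\limsup_N\sup_x\big|N\Delta_N(x)-NF_2(x)-F_0'(x)\,\mathbf EB_M(Nx-NT)\big|\ll\delta^{1/2}+\varepsilon/\delta,\tag{4.2}$$
where so far the supremum is over $Nx\in b_N+\frac12+\mathbb Z$.

For an arbitrary $x$, let $x^*$ be the midpoint of the interval $N^{-1}(b_N+[m,m+1))$, $m\in\mathbb Z$, that contains $x$. Then $F(x)=F(x^*)$ and
$$B_M(Nx-NT)=B_M(Nx^*-NT)-N(x-x^*).$$
Uniformly in $x$, the increment of $F_0+F_1+F_2$ from $x^*$ to $x$ is $F_0'(x)(x-x^*)+o(N^{-1})$, and $F_0'(x)-F_0'(x^*)=o(1)$. So (4.2) holds with the supremum over all $x$.

Taking $\varepsilon=\delta^2$ and $\delta\to0$ proves (i) and the expansion in (ii). The limit of $N\Delta_N$ follows because $B_1(Nx-b_N)$ takes every value in $(-\frac12,\frac12]$ on each interval of length $1/N$. □

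## 5. Bounds for characteristic functions

Fix $d\in\mathbb N$ and $R\ge1$. Let $\mathscr C$ be the set of real $d\times d$ matrices $C$ with $\|C\|\le R$ and $\|C^{-1}\|\le R$. For even $k\ge2$, let $V\in\mathbb Z^d$ have independent coordinates, each a sum of $k$ independent random signs. Put
$$g(\theta;C)=\mathbf E\prod_{i=1}^d\cos^{2k}\big(\theta(CV)_i\big).$$
The next lemma is proved in Section 9.

**LEMMA 5.1.** *Let $C\in\mathscr C$ and $pd>2$. With constants depending only on $d,R,p$,*
$$g(\theta;C)\ll(k|\theta|)^{-d}+|\theta|^d,\tag{5.1}$$
$$\int_{a-1}^{a+1}g^p\,d\theta\ll\frac1k\quad(a\in\mathbb R),\qquad\int_\lambda^{2\lambda}g^p\,d\theta\ll\frac{\lambda^{pd-1}}k\quad(k^{-1/2}\le\lambda\le1).\tag{5.2}$$

**PROOF OF LEMMA 2.1.** We may assume that $N$ is large. Let $Z_j=(X_j,X_j')$ be independent pairs of independent observations, and write $\tilde e_i(Z_j)=e_i(X_j)-e_i(X_j')$.

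*Nondegenerate blocks.* Let $n=[N/(4d)]$. Divide the first $2dn$ indices into $n$ left blocks and $n$ right blocks, each of size $d$. For a left block $a$ and a right block $b$, put
$$C_{ab}=\big(\tfrac14\tilde\phi(Z_i;Z_j)\big)_{i\in a,\,j\in b}.$$
We have $\tilde\phi=\sum q_i\tilde e_i\otimes\tilde e_i$ and $\mathbf E\tilde e_i\tilde e_j=2\delta_{ij}$. Apply the identity
$$\mathbf E\det(u_i(Z_j))\det(v_i(Z_j))=d!\det(\mathbf Eu_iv_j)$$
to each of the two blocks. This gives
$$\mathbf E\,\det C_{ab}\,\det(\tilde e_i(Z_j))_{i\le d,\,j\in a}\,\det(\tilde e_i(Z_j))_{i\le d,\,j\in b}=(d!)^2q_1\cdots q_d\ne0.$$
So we can fix $R$ such that $p_0=\mathbf P\{C_{ab}\in\mathscr C\}>0$.

With probability at least $p_0/2$, a right block $b$ satisfies $\mathbf P\{C_{ab}\in\mathscr C\mid Z_j,\,j\in b\}\ge p_0/2$. Put $k=2[p_0n/8]$. Apply Hoeffding's inequality first to the right blocks, and then conditionally to the left blocks. Outside an event of probability $O(e^{-cN})$, we find a set $\mathscr B$ of $k$ right blocks and, for each $b\in\mathscr B$, a set $\mathscr A_b$ of $k$ left blocks with $C_{ab}\in\mathscr C$. Define
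$$G(\theta)=\prod_{b\in\mathscr B}\prod_{a\in\mathscr A_b}g(\theta;C_{ab})^{1/(2k^2)},$$
and put $G=1$ on the exceptional event.

*Discretization.* For $j\le2dn$, replace $X_j$ by $X_j$ or $X_j'$ according to an independent random sign. This does not change the law of the sample. Let $\psi^*$ be the conditional expectation of $\mathrm e\{\theta U_N+\sum g_j(X_j)\}$, after this replacement, given $Z_1,\dots,Z_{2dn}$. At least $N/2$ observations are untouched, so fixing the signs shows that $|\psi^*|\le\kappa_{[N/2]}(\theta)$.

We claim that also $|\psi^*|\le G(\theta)$. Fix the untouched observations. Let $u_a,v_b\in\{-1,1\}^d$ be the signs of the left and right blocks. The exponent has the form
$$P=\theta\sum_{a,b}\langle u_a,C_{ab}v_b\rangle+P_1(u)+P_2(v).$$
Let $\tilde u=u-u'$, where $u'$ is an independent copy of $u$. Apply the Cauchy–Schwarz inequality in $v$, integrate over $v$, and then use Hölder's inequality:
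$$|\mathbf E\,\mathrm e\{P\}|^2\le\mathbf E\prod_{b\in\mathscr B}\prod_{j=1}^d\Big|\cos\Big(\theta\sum_a(C_{ab}^\top\tilde u_a)_j\Big)\Big|\le\prod_{b\in\mathscr B}\Big(\mathbf E\prod_{j=1}^d\cos^k\Big(\theta\sum_a(C_{ab}^\top\tilde u_a)_j\Big)\Big)^{1/k}.$$
Since $\prod_j\cos^ky_j=\mathbf E\,\mathrm e\{\langle y,V\rangle\}$, the last expectation equals
$$\mathbf E\prod_a\prod_{i=1}^d\cos^2\big(\theta(C_{ab}V)_i\big)\le\prod_{a\in\mathscr A_b}g(\theta;C_{ab})^{1/k},$$
again by Hölder's inequality. This proves the claim. As $G$ does not depend on the functions $g_j$,
$$\kappa_N(\theta)\le\mathbf E\min\{G(\theta),\kappa_{[N/2]}(\theta)\}.\tag{5.3}$$

*Integration.* Since $k\asymp N$, (2.1) follows from (5.1) and (5.3). The exceptional event is absorbed because the right side of (2.1) is at least $N^{-d/4}$.

Now let $d=5$. By Hölder's inequality, the bounds (5.2) also hold for $G^{2p}$ in place of $g^p$, outside the exceptional event. With $p=9/20$ and $\min\{G,\kappa\}\le G^{9/10}\kappa^{1/10}$, we obtain (2.3).

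With $p=1/2$, we obtain $\int_\lambda^{2\lambda}G\,d\theta/\theta\ll\lambda^{1/2}/N$. Sum this over dyadic $\lambda$ between $k^{-1/2}$ and $\delta$. The exceptional event contributes $O(e^{-cN}\log N)$. By (2.1), the range $N^{-7/12}\le\theta\le k^{-1/2}$ contributes $O(N^{-25/24})$. This proves (2.2). □

## 6. Resonant frequencies

**LEMMA 6.1.** *If $\theta$ is resonant, there are $m\in\mathbb N$ and a measurable real function $f$ such that*
$$\theta\phi(x,y)-f(x)-f(y)\in(2\pi/m)\mathbb Z\quad\text{a.e.}\tag{6.1}$$
*For any such $m$ and $f$, the function in (6.1), taken modulo $2\pi$, is a step kernel.*

**PROOF.** Let $c=\lim_n\kappa_n(\theta)^4>0$. Split the sample into groups of sizes $l$ and $n$, and apply the Cauchy–Schwarz inequality in each group. All terms depending on a single group cancel, and we get
$$c\le\kappa_{l+n}(\theta)^4\le\mathbf E|h_n|^{2l},\qquad h_n=\int\mathrm e\Big\{\theta\sum_{j\le n}\big(\phi(x,X_j)-\phi(x,X_j')\big)\Big\}\mu(dx).$$
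Letting $l\to\infty$ gives $\mathbf P\{|h_n|=1\}\ge c$ for every $n$.

Consider the group of measurable functions $\mathscr X\to\mathbb R/2\pi\mathbb Z$ modulo a.e. constant functions, with the topology of convergence in measure. Let $W(y)$ be the class of $\theta\phi(\cdot,y)$. The kernel is measurable for the square of a countably generated $\sigma$-field, so $W(X)$ is a random element of a separable metric subgroup. The last inequality reads
$$\mathbf P\Big\{\sum_{j\le n}\big(W(X_j)-W(X_j')\big)=0\Big\}\ge c\quad\text{for all }n.$$

If the atoms of $W(X)$ have total mass $w$, this probability is at most $w^n$. Hence $w=1$. Let $\Gamma$ be the countable discrete group generated by the differences of the atoms. The probability equals
$$\int_{\hat\Gamma}\big(\mathbf E\gamma(W(X_1)-W(X_1'))\big)^n\,d\gamma,$$
where $d\gamma$ is the Haar probability measure on the dual group. The expectation lies in $[0,1]$ and equals $1$ only for the trivial character. Letting $n\to\infty$, we see that the Haar measure has an atom. So $\Gamma$ is finite; put $m=|\Gamma|$.

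Thus $W(X)$ takes finitely many values, and $mW(X)$ is a.s. constant. The latter means that $m\theta\phi(x,y)\equiv u(x)+v(y)$ a.e., with measurable $u$ and $v$. By symmetry, $v\equiv u+c_0$ for a constant $c_0$. Then $f=(u+c_0/2)/m$ satisfies (6.1).

Now take any $m,f$ satisfying (6.1), and let $k(x,y)$ be the function in (6.1) modulo $2\pi$. It has finitely many values, and its sections $k(\cdot,y)$ fall into finitely many classes modulo constants. So, up to null sets, there are only finitely many sections. Partition $\mathscr X$ according to the section. On a product of two cells, $k$ is a.e. a function of $x$ alone and, by symmetry, of $y$ alone. Hence it is a.e. constant there. □

Let $\theta_0$ be resonant, and take $m$, $f$ and the partition from Lemma 6.1. Let $n_1,\dots,n_r$ be the numbers of observations in the cells, and let $k_{ab}$ be the values of the step kernel. Then
$$\theta_0U_N\equiv(N-1)\sum_jf(X_j)+\sum_{a<b}k_{ab}n_an_b+\sum_ak_{aa}\binom{n_a}2\pmod{2\pi}.$$
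Modulo $2\pi$, the last two sums depend only on the $n_a$ modulo $2m$. Fourier expansion on $(\mathbb Z/2m\mathbb Z)^r$ gives
$$\mathrm e\{\theta_0U_N\}=\sum_\chi c_\chi\prod_{j\le N}\mathrm e\{(N-1)f(X_j)+\chi(X_j)\}\quad\text{a.s.}\tag{6.2}$$
Here $\chi$ runs over the $(2m)^r$ functions that are constant on the cells and take values in $(\pi/m)\mathbb Z$ modulo $2\pi$. The coefficients $c_\chi$ do not depend on $N$, and $|c_\chi|\le1$. With $g_\chi=(N-1)f+\theta_0\sqrt N\phi_1+\chi$, we obtain
$$\psi_N(\theta_0)=\sum_\chi c_\chi\big(\mathbf E\,\mathrm e\{g_\chi(X)\}\big)^N,\tag{6.3}$$
$$\psi_N(\theta_0+t/N)=\sum_\chi c_\chi\,\mathbf E\,\mathrm e\Big\{tT+\sum_jg_\chi(X_j)\Big\}.\tag{6.4}$$

**PROOF OF LEMMA 2.2.** Fix $\varepsilon_1>0$ and $\theta_0\in[-A,A]$.

If $\theta_0$ is not resonant, choose $n$ with $\kappa_n(\theta_0)<\varepsilon_1$. By continuity and monotonicity, $\kappa_{[N/2]}\le\varepsilon_1$ on a fixed neighborhood of $\theta_0$ for all $N\ge2n$.

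If $\theta_0$ is resonant, then (6.2) and (2.1) give
$$\kappa_{[N/2]}(\theta_0+\tau)\le(2m)^r\kappa_{[N/2]}(\tau)\ll_{\theta_0}(N|\tau|)^{-5/2}+|\tau|^{5/2}.$$
This is at most $\varepsilon_1$ for $K/N\le|\tau|\le\tau_0$, with suitable $K$ and $\tau_0$.

Finitely many of these neighborhoods cover $[-A,A]$. Let $\mathscr E$ be the set of their resonant centers, and take the largest $K$. By (2.3), the integral in question is $O(A\varepsilon_1^{1/10}/N)$. Choose $\varepsilon_1$ small enough. □

**PROOF OF LEMMA 2.3.** If $\theta_0$ is not resonant, then for every $n$,
$$\limsup_N\sup_{|t|\le K}|\psi_N(\theta_0+t/N)|\le\kappa_n(\theta_0).$$
So this limit is zero, and both convergence claims hold. From now on let $\theta_0$ be resonant.

For $0<\varepsilon<1$, let $T'$ be the sum of the terms of $T$ that do not involve $X_1,\dots,X_{[\varepsilon N]}$. By orthogonality, $\mathbf E(T-T')^2\ll\varepsilon$. Replace $T$ by $T'$ and integrate over these observations. For any measurable real $g$, this gives
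$$\Big|\mathbf E\,\mathrm e\Big\{tT+\sum_jg(X_j)\Big\}\Big|\ll|t|\sqrt\varepsilon+|\mathbf E\,\mathrm e\{g(X)\}|^{[\varepsilon N]}.$$
Therefore a term of (6.4) tends to zero, uniformly in $|t|\le K$, whenever
$$N\big(1-|\mathbf E\,\mathrm e\{g_\chi(X)\}|^2\big)\to\infty.\tag{6.5}$$

(i) The number $2m\theta_0$ and the function $2mf$ satisfy (1.4). Also
$$2mg_\chi\equiv(N-1)2mf+2m\theta_0\sqrt N\phi_1\pmod{2\pi}.$$
The pair is not arithmetic, so $|\mathbf E\,\mathrm e\{2mg_\chi(X)\}|^N\to0$. The inequality $1-\cos ly\le l^2(1-\cos y)$, $l\in\mathbb N$, applied to $y=g(X)-g(\bar X)$, gives
$$1-|\mathbf E\,\mathrm e\{lg(X)\}|^2\le l^2\big(1-|\mathbf E\,\mathrm e\{g(X)\}|^2\big).\tag{6.6}$$
With $l=2m$, this proves (6.5) for every $\chi$.

(ii) By (6.1), $m\theta_0\tilde\phi\in2\pi\mathbb Z$ a.e. The function $\tilde\phi$ is integer-valued and not a.e. zero. Hence $\theta_0\in2\pi\mathbb Q$.

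Write $\theta_0=2\pi a/m$ in lowest terms. Then (6.1) holds with this $m$ and the constant $f=\theta_0c/2$. By Lemma 6.1, $\phi-c$ is a step kernel modulo $m$, and hence modulo every prime factor of $m$. So $m=1$ under the assumption of Theorem 1.3(ii).

With this choice of $f$, the function $g_\chi$ differs by a constant from $\theta_0\sqrt N(\phi_1-c_1)+\chi$, where we take $c_1=0$ if $\phi_1=0$. Modulo $2\pi$, only finitely many such functions occur as $N$ varies. If one of them is a.s. constant, the corresponding term of (6.4) equals its value at $t=0$ times $\hat F(t)$. For the others, $|\mathbf E\,\mathrm e\{g_\chi(X)\}|$ is bounded away from $1$, so the corresponding terms tend to zero uniformly. Finally, $\hat F\to\hat F_0$ uniformly on $[-K,K]$. □

## 7. Expansions of characteristic functions

We prove Lemma 2.4 in three steps.

**Proof of (2.5).** Here $t$ is fixed, $z=it$, and constants may depend on $t$.

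As in Section 2 of BG, we identify $x$ with the sequence $(e_j(x))$. Then $\phi(x,y)=\sum q_jx_jy_j$ and $\phi_1(x)=\sum a_jx_j$, the series converging in $L^2$. Let $\mu_0$ be the law of $G=(\eta_j)$, and put
$$\nu=\mu-\mu_0,\qquad\mu_s=\mu_0+s\nu\quad(0\le s\le1),\qquad\lambda=\mu_{1/2}.$$
Then $\mu_s\le2\lambda$ and $|\nu|\le2\lambda$. Under every $\mu_s$ the coordinates are centered and orthonormal.

Write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$. Let $\mathscr H$ be the closed span of the coordinates in $L^2(\lambda)$. The measure $\nu$ annihilates constants, elements of $\mathscr H$, and products of two elements of $\mathscr H$. Since $\phi(x,G)$ is normal with variance $\sum q_j^2x_j^2$, the conditions (1.2) remain valid with $\lambda$ in place of $\mu$.

Let $\Phi(s)=\mathbf Ee^{zT}$ for a sample from $\mu_s$. This is a polynomial in $s$, and
$$\hat F(t)=\Phi(1)=\Phi(0)+\Phi'(0)+\int_0^1(1-s)\Phi''(s)\,ds.\tag{7.1}$$
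For a sample $Y_1,\dots,Y_n$ from $\mu_s$, let $W_n$ be the statistic (1.1) restricted to these $n$ observations, with the normalization unchanged. Put $\ell_n=\phi_1+N^{-1/2}\sum_{j\le n}\phi(\cdot,Y_j)$. Then
$$\Phi'(s)=N\,\mathbf E\,e^{zW_{N-1}}\int e^{z\ell_{N-1}/\sqrt N}\,d\nu,\qquad\Phi''(s)=N(N-1)\,\mathbf E\,e^{zW_{N-2}}J_N(\ell_{N-2}),$$
where
$$J_N(u)=\iint\exp\Big\{z\Big(\frac{\phi(x,y)}N+\frac{u(x)+u(y)}{\sqrt N}\Big)\Big\}\nu(dx)\nu(dy).$$

*The Gaussian terms.* For $s=0$, separate the sample mean from the residuals. With $G=n^{-1/2}\sum Y_j$, we obtain
$$W_n=\frac{n-1}{2N}\phi_0+\sqrt{\frac nN}\,\phi_1(G)-\zeta_n,\qquad\ell_n=\phi_1+\sqrt{\frac nN}\,\phi(\cdot,G).$$
Here $2N\zeta_n$ is independent of $G$ and is distributed as a sum of $n-1$ independent copies of $\phi_0$. Since $\mathbf E\phi_0^2=2\sigma^2$, for $n=N$ and $n=N-1$ we have
$$\mathbf Ee^{-z\zeta_n}=1+\frac{z^2\sigma^2}{4N}+o(N^{-1}).$$
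Hence
$$\Phi(0)=\hat F_0(t)+\frac1N\,\mathbf E\,e^{zT_0}\Big(\frac{z^2\sigma^2}4-\frac{z\phi_0}2\Big)+o(N^{-1}).\tag{7.2}$$

In $\Phi'(0)$, expand $e^{z\ell_{N-1}/\sqrt N}$ to the fourth order. Since $|\ell_{N-1}|\le|\phi_1|+|\phi(\cdot,G)|\in L^4(\lambda\times\mathbf P)$, the remainder contributes $o(N^{-1})$ by dominated convergence. The terms of order at most two vanish. Both $\ell_{N-1}-\ell$ and $W_{N-1}+\zeta_{N-1}-T_0$ are $O(N^{-1})$ in $L^4$. Finally, $\int\ell^3d\nu=L_3$ and $\int\ell^4d\nu=L_4-3L_2^2$. Therefore
$$\Phi'(0)=\hat F_1(t)+\frac{z^4}{24N}\,\mathbf E\,e^{zT_0}(L_4-3L_2^2)+o(N^{-1}).\tag{7.3}$$

*The second derivative.* Let $R_j(w)=e^w-\sum_{l<j}w^l/l!$ and $\rho_j(u)=N^{j/2}R_j(zu/\sqrt N)$. For $j=1,2,3$ and real $u$,
$$\rho_j(u)\to\frac{(zu)^j}{j!},\qquad|\rho_j(u)|^{3/j}\ll\min\{|u|^3,\sqrt Nu^2\}.$$
Expand $e^{z\phi/N}$ to the second order. For $u\in\mathscr H$ and $r+l\le2$, we have $\int\phi(x,y)^ru(x)^l\nu(dx)=0$ for a.e. $y$. Using this in each variable, we get
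$$\begin{aligned}N^3J_N(u)={}&\sum_{r=0}^2\frac{z^r}{r!}\iint\phi(x,y)^r\rho_{3-r}(u(x))\rho_{3-r}(u(y))\,d\nu\,d\nu\\&+\iint N^3R_3\big(z\phi(x,y)/N\big)e^{z(u(x)+u(y))/\sqrt N}\,d\nu\,d\nu.\end{aligned}$$
Hölder's inequality gives
$$|N^3J_N(u)|\ll1+A_N(u)^2,\qquad A_N(u)=\int\min\{|u|^3,\sqrt Nu^2\}\,d\lambda.\tag{7.4}$$
If $u_N\to u$ in $L^3(\lambda)$, then $\rho_j(u_N)\to(zu)^j/j!$ in $L^{3/j}(\lambda)$ by Vitali's theorem. Thus, for $u_N\in\mathscr H$,
$$N^3J_N(u_N)\to J(u)=\sum_{r=0}^3\frac{z^{6-r}}{r!\,((3-r)!)^2}\iint\phi(x,y)^r\big(u(x)u(y)\big)^{3-r}\mu(dx)\mu(dy).\tag{7.5}$$
Here $\nu$ has been replaced by $\mu$ because centered Gaussian third moments vanish.

Let $Y$ have law $\mu_s$. The random element $\xi=\phi(\cdot,Y)$ of $L^3(\lambda)$ is centered, and $\mathbf E\|\xi\|_3^3+\mathbf E\|\xi\|_2^4<\infty$. The space $L^3(\lambda)$ has type 2, so $\xi$ satisfies the central limit theorem there [Ledoux and Talagrand (1991), Theorem 10.5]. In particular, $\ell_{N-2}$ is tight. Truncating the series for $\phi$ and $\phi_1$ shows that $W_{N-2}$ converges in law jointly with any finite number of integrals of $\ell_{N-2}$ against bounded functions. Hence $(W_{N-2},\ell_{N-2})\to(T_0,\ell)$ in law in $\mathbb R\times L^3(\lambda)$.

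It remains to check that $A_N(\ell_{N-2})^2$ is uniformly integrable. Write $\ell_{N-2}=\ell'+\ell''$, where $\ell''$ is $N^{-1/2}$ times the sum of the centered variables $\xi_j\mathbf 1\{\|\xi_j\|_3>\sqrt N\}$, with $\xi_j=\phi(\cdot,Y_j)$. Then
$$A_N(\ell_{N-2})^2\ll\|\ell'\|_3^6+N\|\ell''\|_2^4.$$
The random summands of $\ell'$ are centered and have norm at most 2, and $\mathbf E\|\ell'\|_3^2\ll1$ by type 2. Hoffmann-Jørgensen's inequality [Ledoux and Talagrand (1991), Theorem 6.20] gives $\mathbf E\|\ell'\|_3^8\ll1$. For $\ell''$, compute the fourth moment in the Hilbert space $L^2(\lambda)$ and use $\|\xi\|_2\le\|\xi\|_3$:
$$N\,\mathbf E\|\ell''\|_2^4\ll\mathbf E\|\xi\|_2^4\mathbf 1\{\|\xi\|_3>\sqrt N\}+\big(\mathbf E\|\xi\|_3^3\mathbf 1\{\|\xi\|_3>\sqrt N\}\big)^2\to0.$$
These bounds are uniform in $s$, since $\mu_s\le2\lambda$.

By (7.4), (7.5) and the extended continuous mapping theorem, $N\Phi''(s)$ is bounded and converges to $\mathbf Ee^{zT_0}J(\ell)$ for each $s$. The integral in (7.1) therefore equals $(2N)^{-1}\mathbf Ee^{zT_0}J(\ell)+o(N^{-1})$. Together with (7.2) and (7.3), this proves (2.5).

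**Proof of (2.6) and (2.7) for $|t|\le1$, or for $q_{13}\neq0$.** Lemmas 8.1 and 8.5 of BG give, under (1.2),
$$|\hat\Delta_N(t)|\ll\frac{t^2+t^6}N\big(\kappa_l(t/N)+\kappa_l^G(t/N)\big),\qquad|\hat F_1(t)|\ll\frac{|t|^3}{\sqrt N}\prod_j\Big(1+\frac{2t^2q_j^2}{25}\Big)^{-1/4}.$$
Here $l=[(N-2)/20]$, and $\kappa_l^G$ is defined like $\kappa_l$ for a sample from $\mu_0$. This settles the case $|t|\le1$ for any rank. If $q_{13}\ne0$, then (2.1) applies to both samples and gives $\kappa_l(t/N)+\kappa_l^G(t/N)\ll|t|^{-13/2}$ for $1\le|t|\le\sqrt N$. Both bounds follow.

**Proof of (2.6) and (2.7) for rank $5\le d\le12$ and $|t|\ge1$.** Let $N$ be large and $1\le|t|\le N^{5/12}$. Put
$$\xi(x)=(e_1(x),\dots,e_d(x)),\qquad Q(y)=\frac12\sum_{j\le d}q_j(y_j^2-1),\qquad\omega=Q(\xi).$$
By (1.2), $\mathbf E|\xi(X)|^4<\infty$, so $\omega(X)$ is centered with finite variance. With $S=N^{-1/2}\sum\xi(X_j)$,
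$$T=Q(S)+\sum_j\big(N^{-1/2}\phi_1(X_j)-N^{-1}\omega(X_j)\big).$$

Let $R=N^{1/30}$. The Fuk–Nagaev inequality [Nagaev (1979)] gives
$$\mathbf P\{|S|>R\}\ll N^{-1}R^{-4}+e^{-cR^2}\ll N^{-17/15}.$$
Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Write
$$\chi(y/R)\,\mathrm e\{tQ(y)\}=\int h(u)\,\mathrm e\{\langle u,y\rangle\}\,du.$$
The function $h$ is the convolution of a Fresnel kernel, of constant modulus $c|t|^{-d/2}$, with a function whose $L^1$ norm does not depend on $R$. So $|h|\ll|t|^{-d/2}$. Integration by parts gives $|h(u)|\ll_kR^d(|t|R/|u|)^k$ for every $k$. Hence the integral of $|h|$ over $|u|>|t|R^2$ is $O(N^{-3})$. It follows that
$$\hat F(t)=\int_{|u|\le|t|R^2}h(u)v(u)^N\,du+O(N^{-17/15}),\qquad v(u)=\mathbf E\,\mathrm e\Big\{\frac w{\sqrt N}-\frac{t\omega(X)}N\Big\},\tag{7.6}$$
where $w=\langle u,\xi(X)\rangle+t\phi_1(X)$.

Put $a=(a_1,\dots,a_d)$ and $s^2=\mathbf Ew^2=|u+ta|^2+t^2a_0^2$. The variable $w$ lies in a fixed finite-dimensional subspace of $L^4$, so $\mathbf Ew^4\ll s^4$. In the range of integration, $s+|t|\ll N^{29/60}=o(\sqrt N)$. Taylor's formula, first in $t\omega/N$ and then in $w/\sqrt N$, gives
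$$N\log v(u)=-\frac{s^2}2+\frac P{\sqrt N}+O\Big(\frac{s^4+t^2}N\Big),\qquad P=-\frac i6\mathbf Ew^3+t\,\mathbf Ew\,\omega(X).$$
Here $|P|\ll s^3+|t|s$, so the last two terms together have modulus at most $s^2/4+1$. Therefore
$$v(u)^N=h_0(u)+N^{-1/2}h_1(u)+O\big(N^{-1}t^2e^{-|u+ta|^2/5}\big),\qquad h_0=e^{-s^2/2},\quad h_1=Pe^{-s^2/2}.$$
The error term contributes $O(N^{-1}|t|^{2-d/2})$ to (7.6). In the main terms we can extend the integration to $\mathbb R^d$ at a cost of $O(N^{-2})$.

Each $h_j$ is a Gaussian function of $u+ta$ times a polynomial of degree at most three with coefficients $O(|t|)$. So
$$h_j(u)=\int\mathrm e\{\langle u,y\rangle\}\check h_j(y)\,dy,\qquad|\check h_j(y)|\ll|t|(1+|y|^3)e^{-|y|^2/2}.$$
Consequently
$$\int hh_j\,du=\int\chi(y/R)\,\mathrm e\{tQ(y)\}\check h_j(y)\,dy=I_j(t)+O(N^{-2}),$$
where $I_j(t)=\int\mathrm e\{tQ(y)\}\check h_j(y)\,dy$ does not depend on $N$. Letting $R\to\infty$ in the first equality also shows that
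$$|I_1(t)|\ll|t|^{-d/2}\int|h_1|\,du\ll|t|^{1-d/2}.$$

Since $d\ge5$ and $N^{-2/15}\le|t|^{-1/4}$, we have proved that
$$\hat F(t)=I_0(t)+N^{-1/2}I_1(t)+O(N^{-1}|t|^{-1/4}).$$
Comparison with (2.5) for fixed $t$ identifies $I_0=\hat F_0$ and $N^{-1/2}I_1=\hat F_1$. This proves (2.6) and (2.7). □

## 8. Examples

**EXAMPLE 8.1** (The linear part matters). Let $X$ be uniform on $\{-1,1\}^5$, with $\phi(x,y)=\langle x,y\rangle$ and $\phi_1(x)=\langle a,x\rangle$. We show that statement (a) of Theorem 1.1 fails if at most two coordinates of $a$ are nonzero, but holds for almost every $a\in\mathbb R^5$.

Since $\tilde\phi$ takes the value 4, (1.4) forces $\theta\in(\pi/2)\mathbb Z$. By (6.6), we may double $\theta$ and $f$ without losing (1.5). So it suffices to consider $\theta=\pi k$ with $k\in\mathbb N$, and then (1.4) holds exactly for suitable constant $f$. The expression in (1.5) becomes $\prod_j|\cos(\pi k\sqrt Na_j)|^N$. Let $\|\cdot\|$ denote the distance to $\mathbb Z$. The pair is thus arithmetic if and only if, for some $k\in\mathbb N$,
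$$\liminf_N\sqrt N\max_j\|k\sqrt Na_j\|<\infty.\tag{8.1}$$

The case $a=0$ is clear. Let $a_1\ne0$ and $a_3=a_4=a_5=0$. By Dirichlet's theorem, $\|ma_2/a_1\|\le1/m$ for infinitely many $m$. The integers $N$ nearest to $(m/a_1)^2$ then give (8.1) with $k=1$.

On the other hand, (8.1) with $a_1\neq0$ implies that $\max_{j=2,3}\|ma_j/a_1\|=O(1/m)$ along a sequence $m\to\infty$. By the Borel–Cantelli lemma, this happens only for a null set of $a$.

**EXAMPLE 8.2** (Four eigenvalues are not enough). This adapts the idea behind the counterexamples of signature $(2,2)$ in Eskin, Margulis and Mozes (1998). Let $X$ be uniform on the nine points consisting of $0$ and the signed unit coordinate vectors of $\mathbb R^4$. For $1\le\alpha\le2$, put
$$\phi(x,y)=x_1y_2+x_2y_1+\alpha(x_3y_4+x_4y_3),\qquad\phi_1=0.$$
Then $NT=S_1S_2+\alpha S_3S_4$, where $S=\sum X_j$. By the local limit theorem, $\mathbf P\{S=v\}\gg N^{-2}$ for $v\in\mathbb Z^4$ with $|v|\le\sqrt N$ and large $N$.

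If $\alpha=a/b$ is rational, the form vanishes at the points $(akm,\,ln,\,-bkn,\,lm)$. For positive integers $k,l,m,n$ with $k,l$ coprime, these points are distinct. The number of them in the ball of radius $\sqrt N$ is $\gg_\alpha N\log N$. So $N\mathbf P\{T=0\}\to\infty$.

Hence, for each $M$, the set of $\alpha$ such that $N\mathbf P\{|T|<1/N\}>M$ for some $N\ge M$ is open and dense in $[1,2]$. By Baire's theorem, some irrational $\alpha$ lies in all these sets. For this $\alpha$, the function $\tilde\phi$ takes the values $1$ and $\alpha$, so the nonlattice condition of Corollary 1.2 holds. The rank is four, $F_1=0$, and $F_0$ has a bounded density. Therefore $\limsup N\Delta_N=\infty$.

## 9. Averages of theta series

For a lattice $\Lambda\subset\mathbb R^{2d}$, let $\alpha(\Lambda)$ be the supremum of $1/\det\Lambda'$ over its sublattices of all ranks, with $\det\{0\}=1$. The group $\mathrm{SL}(2,\mathbb R)$ acts on $\mathbb R^{2d}=\mathbb R^d\times\mathbb R^d$ by block matrices. Write
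$$\mathbf d_r=\begin{pmatrix}r&0\\0&r^{-1}\end{pmatrix},\qquad\mathbf u_\theta=\begin{pmatrix}1&\theta\\0&1\end{pmatrix},$$
and let $\mathbf k_\omega$ be the rotation by the angle $\omega$.

We use the following inequality of Götze and Margulis (2010), in the form given by Götze and Zaitsev (2014, Lemma 8.2). *If $pd>2$, then for every lattice $\Lambda\subset\mathbb R^{2d}$ and every $\mathbf h\in\mathrm{SL}(2,\mathbb R)$,*
$$\int_0^{2\pi}\alpha(\mathbf h\mathbf k_\omega\Lambda)^p\,d\omega\ll_{p,d}\alpha(\Lambda)^p\|\mathbf h\|^{pd-2}.\tag{9.1}$$

For $|\tau|\le1$, write $\mathbf u_\tau=\mathbf b\mathbf k_\omega$, where $\omega=-\arctan\tau$ and $\mathbf b$ is lower triangular with bounded entries. For $r\ge1$, the matrix $\mathbf d_r\mathbf b\mathbf d_r^{-1}$ and its inverse are bounded, so they change $\alpha$ by at most a bounded factor. Thus (9.1) implies
$$\int_{-1}^1\alpha(\mathbf d_r\mathbf u_\tau\Lambda)^p\,d\tau\ll\alpha(\Lambda)^pr^{pd-2}\qquad(r\ge1).\tag{9.2}$$

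Let $\lambda_j$ be the successive minima of $\Lambda$. The number of points of $\Lambda$ in the centered ball of radius $\rho\ge1$ is $\ll\rho^{2d}\prod_{\lambda_j<1}\lambda_j^{-1}\le\rho^{2d}\alpha(\Lambda)$. Hence
$$\sum_{w\in\Lambda}e^{-c|w|^2}\ll_c\alpha(\Lambda).\tag{9.3}$$
Call a lattice *separated* if its nonzero vectors have length at least $1/(2R)$. By Minkowski's theorem, $\alpha\ll1$ for separated lattices.

**PROOF OF LEMMA 5.1.** Put $r=\sqrt k$ and $\Lambda=\pi\mathbb Z^d\times C\mathbb Z^d$. We have
$$\mathbf P\{V=v\}\ll r^{-d}e^{-|v|^2/(4k)},\qquad\cos^{2k}y\le\sum_{m\in\mathbb Z}e^{-k(\pi m+y)^2}.$$
Since $|v|\ge|Cv|/R$, these bounds and (9.3) give
$$g(\theta;C)\ll r^{-d}\sum_{w\in\mathbf d_r\mathbf u_\theta\Lambda}e^{-c|w|^2}\ll r^{-d}\alpha(\mathbf d_r\mathbf u_\theta\Lambda).\tag{9.4}$$

The vectors of $\mathbf u_a\Lambda$ are $(\pi m+aCv,\,Cv)$ with $m,v\in\mathbb Z^d$, so this lattice is separated for every $a$. Applying (9.2) to it proves the first bound in (5.2).

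Now let $0<\lambda\le1$ and $\lambda\le|\theta_0|\le2\lambda$. We claim that $\Lambda_0=\mathbf d_{1/\lambda}\mathbf u_{\theta_0}\Lambda$ is separated. Its vectors are
$$\big(\lambda^{-1}(\pi m+\theta_0Cv),\ \lambda Cv\big).$$
If $m=0$ and $v\neq0$, the first component has length at least $1/R$. If $m\ne0$ and $|\theta_0Cv|\le1$, it has length at least $\pi-1$. If $|\theta_0Cv|>1$, the second component has length at least $1/2$. This proves the claim.

We have $\mathbf d_r\mathbf u_{\theta_0+\lambda^2\tau}\Lambda=\mathbf d_{r\lambda}\mathbf u_\tau\Lambda_0$. For $r\lambda\ge1$, (9.2) and (9.4) therefore give
$$\int_{|\theta-\theta_0|\le\lambda^2}g^p\,d\theta\ll r^{-pd}\lambda^2(r\lambda)^{pd-2}=\lambda^{pd}/k.$$
Covering $[\lambda,2\lambda]$ by $O(1/\lambda)$ such intervals proves the second bound in (5.2).

Finally, (5.1) is trivial for $|\theta|>1$. For $0<|\theta|\le1$, take $\theta_0=\theta$, $\lambda=|\theta|$ and $s=r\lambda$. Since $\Lambda_0$ is separated, a volume comparison shows that $\mathbf d_s\Lambda_0$ has $O(\rho^{2d}(s^d+s^{-d}))$ points in the centered ball of radius $\rho\ge1$. The first inequality in (9.4) now gives
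$$g(\theta;C)\ll r^{-d}(s^d+s^{-d})=|\theta|^d+(k|\theta|)^{-d}.\qquad\square$$
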